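# NP-Hardness and Inapproximability of Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is NP-hard to tell whether whitened data have a projection with nearly all its variance on one side of the mean, or have only nearly symmetric projections. Hence the max-sliced 2-Wasserstein distance has no constant-factor approximation (unless P=NP). Under the Exponential Time Hypothesis we treat every continuous projection index: data with a projection close to any prescribed law cannot be efficiently told apart from data whose projections are all nearly Gaussian. This also gives the exact approximation threshold of nonnegative PCA with any fixed number of components.

## 1 Introduction

Projection pursuit goes back to Kruskal [19] and was named by Friedman and Tukey [12]. PCA ranks directions by variance, so it has nothing more to say once the data are whitened. Projection pursuit ranks them by the shape of the projected data. Most projections of typical data are nearly Gaussian [9], so one looks for those that are skewed, clustered or heavy tailed [17]. The same search underlies independent component analysis [18] and the max-sliced Wasserstein distance [8]. There are statistical guarantees for the best projection [21]. We ask whether an efficient algorithm can be guaranteed to find even a slightly interesting projection when a very interesting one exists.

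Regard a vector in $\mathbb R^n$ as a random variable on a uniformly random data point. An *$r$-view* of a data matrix is an $r$-tuple $F=(F_1,\dots,F_r)$ in its column space with $\mathbb E F_aF_b=\mathbf 1[a=b]$. Equivalently, it is a projection of the whitened data onto $r$ orthonormal directions. Fix $r$ and an *index* $\mathcal J$, which is a real function of the law of a view.

> **Problem:** PP (projection pursuit)
> **Input:** Data matrix $\mathrm X\in\mathbb Q^{n\times d}$ with centered columns; threshold $M$.
> **Question:** Is there an $r$-view $F$ with $\mathcal J(F)\ge M$?

Earlier worst-case results concern particular indices. The mean absolute value is NP-hard to approximate beyond $\sqrt{2/\pi}$ [6], by the method of [13]. The fourth moment has no constant-factor approximation under the Exponential Time Hypothesis (ETH) [4]. The kernel max-sliced distance is NP-hard to compute exactly [24]. For random data there are algorithmic thresholds [16], statistical query lower bounds [10], and lattice-based hardness for one special hidden law [7].

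We give two reductions. The first shows that the most extreme asymmetry is NP-hard to detect (Theorem 4). The second shows, under ETH, that *no* fixed departure from Gaussianity can be detected (Theorem 8). Whether the second statement follows from P≠NP remains open.

A related result is Magdon-Ismail's reduction from CLIQUE to sparse PCA [20]. There a clique supplies a flat nonnegative vector, and the constant-factor gap arises because a graph with $e$ edges has spectral radius at most $\sqrt{2e}$ [15]. We use Finner's inequality [11], which resembles a hypergraph form of this bound, against the main obstacle in our problem, namely views whose variance sits on very few data points.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the $L^2$ norm of a random variable; $\|\mathrm A\|_2$ is the spectral norm. We write $z_\pm=\max(\pm z,0)$. The distance $W_2(Z,Z')$ is the least $\|Z-Z'\|$ over couplings. Convergence in $W_2$ is equivalent to convergence in law together with convergence of second moments. $Z$ is *symmetric* if $Z$ and $-Z$ have the same law, and $\Delta(Z)$ is the squared $W_2$ distance from $Z$ to the set of symmetric laws. Mixtures of symmetric laws are symmetric, so for finitely valued $T$,
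$$\Delta(Z)\le \mathbb EZ^2,\qquad \Delta(cZ)=c^2\Delta(Z),\qquad \Delta(Z)\le\mathbb E\,\Delta(Z\mid T).\tag{1}$$

## 2 Reduction from LABEL COVER

> **Problem:** LABEL COVER
> **Input:** Regular graph $G=(V,E)$; maps $\pi_{ev},\pi_{ew}:[R]\to[R']$ for each edge $e=(v,w)$.
> **Question:** Is there a labeling $a:V\to[R]$ that satisfies $\pi_{ev}(a(v))=\pi_{ew}(a(w))$ on every edge?

This asks for a $|V|$-clique in the graph of compatible vertex–label pairs. We need the following gap version.

**Theorem 1** ([13]; see [6, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $t$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). Moreover, every fiber of every $\pi_{ev}$ has size at most $t$, and $\Pr_{e\ni v}[\pi_{ev}(a)=\pi_{ev}(a')]\le\gamma$ for all $v$ and all $a\ne a'$.*

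Fix an integer $\ell\ge8$. Let $\xi$ equal $\ell$ with probability $1/(\ell^2+1)$ and $-1/\ell$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\|\xi_-\|\le1/\ell$. (Such variables are used in [3] to plant nearly nonnegative vectors.) Let $\boldsymbol\xi\in\mathbb R^R$ consist of independent copies of $\xi$.

Following [13, 6], let $U$ be the space of functions $u:V\to\mathbb R^R$ such that
$$\sum_{a\in\pi_{ev}^{-1}(c)}u(v)_a=\sum_{a\in\pi_{ew}^{-1}(c)}u(w)_a\qquad\text{for all } e=(v,w),\ c\in[R'].\tag{2}$$
For $A\subseteq[\ell]$, let $U^A$ be the span of the functions $v_A=(v_j)_{j\in A}\mapsto\bigotimes_{j\in A}u_j(v_j)$ with $u_j\in U$.

A data point is drawn by the following independent choices:

- a uniform position $i\in[\ell]$ and uniform vertices $v_1,\dots,v_\ell$;
- a copy $\sigma_i$ of $\boldsymbol\xi$;
- a uniform $\sigma_j\in\{\pm1\}^R$ for each $j\ne i$.

Counting repetitions, this gives $n=\ell|V|^\ell2^{R(\ell-1)}(\ell^2+1)^R$ equally likely points. For $y=(y_A)$ with $y_A\in U^A$, and with $y_A=0$ whenever $|A|<\ell/4$, set
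$$F_y=\sum_{A\ni i}\Big\langle y_A(v_A),\bigotimes_{j\in A}\sigma_j\Big\rangle .$$
The columns of $\mathrm X$ are a rational basis of the space of all $F_y$. For fixed $\ell$ and $R$, the construction takes polynomial time.

Given $i$ and the vertices, the monomials in $F_y$ are centered and orthonormal. So $\mathbb EF_y=0$ and, writing $\|y\|^2=\sum_A\mathbb E\|y_A(v_A)\|^2$,
$$\mathbb E[F_y^2\mid i,v_1,\dots,v_\ell]=\sum_{A\ni i}\|y_A(v_A)\|^2,\qquad \mathbb EF_y^2\ge\tfrac14\|y\|^2.\tag{3}$$

The analysis uses two lemmas. The first handles coefficients of bounded size, and its proof adapts the decoding argument of [13, 6]. For $b\in\mathbb R^R$ put $\psi(b)=\Delta(\langle\boldsymbol\xi,b\rangle)$.

**Lemma 2.** *For every $\ell$ and $\eta\in(0,1)$ there are $\zeta,\gamma>0$ such that, in a NO instance, all $u\in U$ and $L>0$ satisfy*
$$\mathbb E_v\big[\psi(u(v))\,\mathbf 1[\|u(v)\|\le L]\big]\le\eta\,\big(L^2+\mathbb E_v\|u(v)\|^2\big).$$

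*Proof.* Scale so that $L^2+\mathbb E_v\|u(v)\|^2=1$. There is a $\tau>0$, independent of $R$, such that $\psi(b)\le\eta/2$ whenever $\|b\|\le1$ and $\|b\|_\infty<\tau$. Indeed, if $\|b\|_\infty\to0$ and $\|b\|$ converges, then $\langle\boldsymbol\xi,b\rangle$ converges in $W_2$ to a centered Gaussian by Lindeberg's theorem.

Call $v$ *peaked* if $\|u(v)\|\le1$ and $\|u(v)\|_\infty\ge\tau$. It suffices to show that at most an $\eta/2$ fraction of the vertices are peaked. Suppose not.

Call $v$ *tame* if $\|u(v)\|^2\le16/\eta$. At most an $\eta/16$ fraction of the vertices are not tame. For tame $v$, define
$$S_v=\{a:|u(v)_a|\ge\tau/2\},\qquad S'_v=\{a:|u(v)_a|\ge\tau/(4t)\}.$$
These lists have sizes at most $k=64/(\eta\tau^2)$ and $k'=4t^2k$. Choose $\zeta=\eta/(4k^2)$, which fixes $t$, and then $\gamma=\eta/(8k'^2)$.

Both ends of a random oriented edge $e=(v,w)$ are uniform. Hence, with probability at least $\eta/2-\eta/16-\gamma k'^2\ge\eta/4$, the vertex $v$ is peaked, $w$ is tame, and $\pi_{ev},\pi_{ew}$ are injective on $S'_v,S'_w$ respectively.

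On such an edge take $a$ with $|u(v)_a|\ge\tau$, and let $c=\pi_{ev}(a)$. On each side of (2), the labels outside $S'_v$ (resp. $S'_w$) contribute at most $\tau/4$ in absolute value, and at most one other label occurs. So the left side has absolute value at least $3\tau/4$, and some $a'\in S_w$ has $\pi_{ew}(a')=c$.

Now label each vertex by a random element of $S_v$, or arbitrarily if it has none. In expectation this satisfies at least an $\eta/(4k^2)=\zeta$ fraction of the edges, a contradiction. ∎

Large coefficients may sit on so few vertices that the NO promise says nothing about them. A simple case shows why they do little harm. Consider a quadratic form in random signs attached to a few sampled vertices, and suppose its large coefficients form a graph with adjacency matrix $\mathrm A$ and $e$ edges. If the sampled subgraph is bipartite, flipping the signs on one side negates all the large terms. Asymmetry therefore needs an odd cycle, and
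$$\operatorname{tr}\mathrm A^k\le\|\mathrm A\|_2^{k-2}\cdot2e\le(2e)^{k/2}.$$
At edge density $\mu\to0$, a $k$-cycle has probability $O(\mu^{k/2})=o(\mu)$, so it carries a negligible share of the variance. The second lemma is the form of this count that we need for higher degrees.

**Lemma 3** (Finner [11]). *Let $z_1,z_2,\dots$ be finitely many independent random variables. For $k=1,\dots,\ell$, let $\mathcal E_k$ be an event determined by $(z_j)_{j\in A_k}$. If no $j$ lies in all of $A_1,\dots,A_\ell$, then $\Pr[\bigcap_k\mathcal E_k]\le\prod_k\Pr[\mathcal E_k]^{1/(\ell-1)}$.*

**Theorem 4 (Asymmetry is NP-hard to detect).** *For every $\epsilon>0$, it is NP-hard to distinguish data with a 1-view $F$ satisfying $\|F_-\|\le\epsilon$ from data in which every 1-view satisfies $\Delta(F)\le\epsilon^2$.*

*Proof.* Take $\ell\ge\max(8,20/\epsilon^2)$.

Suppose the labeling $a$ satisfies every edge. Then $u(v)=\mathbf e_{a(v)}$ lies in $U$. Setting $y_A=u^{\otimes A}$ for all $A$ would give
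$$F^*=(\sigma_i)_{a(v_i)}\prod_{j\ne i}\big(1+(\sigma_j)_{a(v_j)}\big).$$
The product is nonnegative, so $\|F^*_-\|\le\|F^*\|/\ell$. Given $i$, the variable $F^*$ is a sum of $2^{\ell-1}$ orthonormal monomials. By Chebyshev's inequality, at most a $4/\ell$ fraction of them have $|A|<\ell/4$. Deleting these leaves an $F$ in the column space with
$$\|F_-\|\le\big(1/\ell+2/\sqrt\ell\big)\|F^*\|,\qquad\|F\|\ge\|F^*\|/\sqrt2 .$$
Hence $\|F_-\|\le\sqrt{18/\ell}\,\|F\|\le\epsilon\|F\|$.

Now take a NO instance and $F=F_y$ with $\|y\|=1$. By (3), it suffices to prove $\Delta(F)\le5/\ell$. We use constants $\theta,C,H,\eta$, chosen in that order and depending only on $\ell$.

For $A\ni i$, let $b_A\in\mathbb R^R$ be the contraction of $y_A(v_A)$ with the $\sigma_j$, $j\in A\setminus\{i\}$. Put $b=\sum_{A\ni i}b_A$ and $g=\max_{A\ni i}\|b_A\|$, so that $F=\langle\sigma_i,b\rangle$. With all other choices fixed, $v_i\mapsto b$ is an element of $U$.

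For each position $j$, define
$$s_j(v)^2=\sum_{A\ni j}\mathbb E\big[\|y_A(v_A)\|^2\mid v_j=v\big],\qquad\text{so that}\quad\mathbb E_v\,s_j(v)^2\le1 .$$
Call $j$ *heavy* if $s_j(v_j)>H$, an event of probability at most $H^{-2}$. Write $s=s_i(v_i)$. Given $i$ and $v_i$, both $\|b\|^2$ and $\sum_A\|b_A\|^2$ have mean $s^2$.

Let $T$ record $i$, the vertices, and each $\sigma_j$ with $j\neq i$ up to an overall sign. Then $T$ determines $s$ and every $\|b_A\|$. The hidden signs multiply the $b_A$ by distinct characters. So, given $T$, the terms $\langle\sigma_i,b_A\rangle$ are orthogonal with norms $\|b_A\|$. In particular, $\Delta(F\mid T)\le2^\ell g^2$.

Call $A\ni i$ *dominant* if $\|b_A\|\ge\theta g$. Call $T$ *tangled* if no $j\ne i$ lies in all the dominant sets. The five cases below cover every $T$, and we show that each contributes at most $1/\ell$ to $\mathbb E\,\Delta(F\mid T)$.

*(a) $T$ is not tangled.* Flipping one $\sigma_j$ negates all the dominant terms, so their sum is symmetric. Thus $\Delta(F\mid T)\le2^\ell\theta^2g^2$. Since $\mathbb Eg^2\le1$, we can take $\theta^2=1/(\ell2^\ell)$.

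*(b) $T$ is tangled and $g>Cs$.* Condition on $i$ and $v_i$. We may assume $s>0$, since otherwise $g=0$. Let $z_j=(v_j,\sigma_j)$ for $j\ne i$.

If $T$ is tangled and $g\ge hs$, there are sets $A_1,\dots,A_\ell$ (possibly repeated) with no common $j\ne i$ and with $\|b_{A_k}\|\ge\theta hs$ for every $k$. For a fixed set $A_k$, this last event depends only on $(z_j)_{j\in A_k\setminus\{i\}}$, and it has probability at most $(\theta h)^{-2}$. Lemma 3 and a union bound give
$$\Pr[T\text{ tangled},\ g\ge hs\mid i,v_i]\le2^{\ell^2}(\theta h)^{-2-2/(\ell-1)}.$$
This tail decays faster than $h^{-2}$. Integrating it and using $\mathbb Es^2\le1$ bounds the contribution by $O_\ell(C^{-2/(\ell-1)})$. Take $C$ large.

*(c) $g\le Cs$ and some $j\ne i$ is heavy.* Here $\Delta(F\mid T)\le2^\ell C^2s^2$. Given $i$, the other vertices are independent of $s$, so the contribution is at most $2^\ell C^2\ell/H^2$. Take $H$ large.

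*(d) $g\le Cs$ and $i$ is not heavy.* Then $\|b\|\le L:=2^\ell CH$ for every choice of the hidden signs. By (1), the contribution is at most $\mathbb E[\psi(b)\mathbf 1[\|b\|\le L]]$. Applying Lemma 2 to $v_i\mapsto b$ and averaging bounds this by $\eta(L^2+1)$. Take $\eta$ small, and take $\zeta,\gamma$ from Lemma 2.

*(e) $i$ is the only heavy position.* For given vertices this holds for at most one $i$, and $i$ is uniform and independent of the vertices. By (3), the contribution is at most $\frac1\ell\,\mathbb E\sum_A\|y_A(v_A)\|^2=1/\ell$.

Summing the five bounds and using (1) gives $\Delta(F)\le5/\ell$. ∎

## 3 Inapproximability of PP

The gap in Theorem 4 applies directly to the comparison of two samples. The max-sliced distance between random vectors $X$ and $X'$ is
$$\mathrm{MS}(X,X')=\max_{\|w\|=1}W_2(\langle w,X\rangle,\langle w,X'\rangle).$$
For centered, whitened samples it lies in $[0,\sqrt2]$, as the independent coupling shows. The two ends of this range are hard to tell apart.

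**Corollary 5 (No constant factor for the max-sliced distance).** *For every $\epsilon>0$, it is NP-hard to decide whether two samples, once whitened, have $\mathrm{MS}\ge\sqrt2-\epsilon$ or $\mathrm{MS}\le\epsilon$. Unless P=NP, no polynomial algorithm approximates $\mathrm{MS}$ within any constant factor.*

*Proof.* Let $X$ be a random point of the whitened data from Theorem 4, and let $X'=-X$. If $\Delta(F)\le\epsilon^2$, then $W_2(F,-F)\le2\epsilon$. If $\|F_-\|\le\epsilon$, then every coupling of $F$ with a copy $F'$ has
$$\mathbb EFF'\ge-\mathbb E[F_+F'_-+F_-F'_+]\ge-2\epsilon,$$
so $W_2(F,-F)^2\ge2-4\epsilon$. Now rescale $\epsilon$. A rational approximation to the whitening map changes $\mathrm{MS}$ by a factor arbitrarily close to 1. ∎

Symmetric views can still be interesting. To make every view Gaussian we assume ETH, which implies that 3SAT with $m$ clauses needs time $2^{\Omega(m)}$. As in the fourth-moment result of [4], we begin with the following theorem.

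**Theorem 6** ([1, 14]). *Fix $\delta>0$. From a 3SAT formula with $m$ clauses one can compute, in time $\mathrm{poly}(N)$ with $N=2^{\tilde O(\sqrt m)}$, a rational symmetric matrix $0\preceq\mathrm P\preceq\mathrm I$ on $\mathbb R^N\otimes\mathbb R^N$ with the following properties. If the formula is satisfiable, then $\langle u\otimes u,\mathrm P(u\otimes u)\rangle\ge1-\delta$ for some unit $u$. Otherwise, $\langle a\otimes b,\mathrm P(a\otimes b)\rangle\le\delta$ for all unit $a,b$.*

Here $\mathrm P$ is the real part, rounded, of the acceptance operator of the two-prover protocol in [14]. The two honest proofs in that protocol are the same real vector, a tensor power of the sign vector of [1].

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^N$. For a symmetric $k$-tensor $Y$, let $h_k(Y)$ be the polynomial in $\mathbf g$ that is linear in $Y$ and satisfies
$$h_k(u^{\otimes k})=\mathrm{He}_k(\langle u,\mathbf g\rangle)/\sqrt{k!}\qquad\text{for unit }u,$$
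where $\mathrm{He}_k$ is the Hermite polynomial. The maps $h_k$ are isometries into $L^2$ with orthogonal ranges. Write $Y^{(j)}$ for $Y$ arranged as an $N^j\times N^{k-j}$ matrix.

**Lemma 7** (Fourth moment theorem [22, 23]). *Consider a sequence of random vectors $(h_{k_1}(Y_1),\dots,h_{k_s}(Y_s))$ with fixed orders $k_a\ge2$, varying $N$, and convergent covariance matrices. If $(Y_a^{(j)})^{\mathsf T}Y_a^{(j)}\to0$ in Frobenius norm for all $a$ and all $0<j<k_a$, then the vectors converge in law to a centered Gaussian.*

All joint moments then converge as well, by Gaussian hypercontractivity. The Frobenius norm in the lemma is at most $\|Y^{(j)}\|_2\|Y\|$. So, as in [20], what matters is the size of a spectral norm. A rank-one tensor plays the part of the clique and can produce any law, while tensors of small spectral norm produce only Gaussians.

**Theorem 8 (Any law can be hidden).** *Fix $r\ge1$, $\epsilon>0$, and a law $\mathcal D$ on $\mathbb R^r$ with mean zero and identity covariance. Under ETH, no polynomial algorithm distinguishes between:*

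- *(YES) some $r$-view is within $\epsilon$ of $\mathcal D$ in $W_2$;*
- *(NO) every $r$-view is within $\epsilon$ of $\mathcal N(0,\mathrm I_r)$ in $W_2$.*

*For inputs of size $S$, even time $2^{(\log S)^{2-c}}$ does not suffice, for any fixed $c>0$.*

*Proof.* We first fix some constants. Let $Z\sim\mathcal N(0,1)$. Since $|Z|$ has no atoms, there is an even measurable $f:\mathbb R\to\mathbb R^r$ with $f(Z)\sim\mathcal D$. Its Hermite expansion has no term of degree 0 or 1. Truncate it at a large degree $K$ and multiply by the inverse square root of the covariance, which tends to $\mathrm I_r$ as $K$ grows. We obtain
$$p=\sum_{k=2}^Kc_k\,\mathrm{He}_k/\sqrt{k!},\qquad c_k\in\mathbb R^r,$$
where $p(Z)$ has identity covariance and $W_2(p(Z),\mathcal D)\le\epsilon/3$.

Choose integers $q\ge2$ and then $Q\ge Kq$ such that:

1. a law on $\mathbb R^r$ whose moments of order at most $q$ are within $1/q$ of those of $\mathcal N(0,\mathrm I_r)$ is within $\epsilon$ of it in $W_2$;
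2. if $Z'$ has the same first $Q$ moments as $Z$, then $W_2(p(Z'),p(Z))\le\epsilon/3$.

Both choices are possible. Along a sequence of counterexamples, the method of moments would give convergence in law, and the second moments would converge too. The constant $\delta$ of Theorem 6 is chosen last.

*Data points.* The vector of the first $Q$ Gaussian moments is rational. It lies in the interior of the convex hull of the curve $(x,\dots,x^Q)$, because a nonzero nonnegative polynomial has positive Gaussian mean. It is therefore a rational convex combination of finitely many rational points of the curve.

Let $\mathbf g'\in\mathbb Q^N$ have $Q$-wise independent coordinates with this finitely supported law. It can be realized on $N^{O(1)}$ equally likely points, by using the usual random-polynomial construction once for each prime factor, with multiplicity, of the common denominator of the weights. Every polynomial of degree at most $Q$ has the same mean at $\mathbf g'$ as at $\mathbf g$.

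*Columns.* For $2\le k\le K$, let $\mathrm P_k$ be $\mathrm P$ acting on the first two of $k$ tensor factors. Compute a rational subspace $V_k$ of the symmetric $k$-tensors such that:

- every unit $Y\in V_k$ has $\langle Y,\mathrm P_kY\rangle\ge1-2\sqrt\delta$;
- every unit symmetric $Y$ with $\langle Y,\mathrm P_kY\rangle\ge1-\delta$ is within $2\delta^{1/4}$ of $V_k$.

To do so, diagonalize this quadratic form on the symmetric tensors and keep the eigenvectors with eigenvalue at least $1-\sqrt\delta$. Exact diagonalization gives both properties without the factors 2, which leaves room for numerical error.

The columns of $\mathrm X$ are a rational basis for the polynomials $\sum_{k=2}^Kh_k(Y_k)$, $Y_k\in V_k$, evaluated at $\mathbf g'$. Since $Q\ge2K$, they are centered and have the same inner products as at $\mathbf g$. The construction takes time $N^{O(1)}$.

*Satisfiable formulas.* The variable $\langle u,\mathbf g'\rangle$ has the same first $Q$ moments as $Z$. So $p(\langle u,\mathbf g'\rangle)=\sum_kc_kh_k(u^{\otimes k})$ has identity covariance and is within $2\epsilon/3$ of $\mathcal D$. Replace each $u^{\otimes k}$ by its projection onto $V_k$, and orthonormalize again. This moves the random vector by $O_r(\delta^{1/4})$ in $L^2$. For small $\delta$, we get a view within $\epsilon$ of $\mathcal D$. (In particular, if $\mathrm X$ has fewer than $r$ columns, the formula can be rejected at once.)

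*Unsatisfiable formulas.* Let $Y\in V_k$ be a unit tensor and let $0<j<k$. Let $\mathrm P'$ be $\mathrm P$ acting on factors $j$ and $j+1$. Since $Y$ is symmetric, $\langle Y,(\mathrm I-\mathrm P')Y\rangle\le2\sqrt\delta$.

Take unit tensors $A$ and $B$ of orders $j$ and $k-j$. Expand them in the standard basis as $A=\sum_\alpha\mathbf e_\alpha\otimes a_\alpha$ and $B=\sum_\beta b_\beta\otimes\mathbf e_\beta$, with $a_\alpha,b_\beta\in\mathbb R^N$. Then
$$\langle A\otimes B,\mathrm P'(A\otimes B)\rangle=\sum_{\alpha,\beta}\langle a_\alpha\otimes b_\beta,\mathrm P(a_\alpha\otimes b_\beta)\rangle\le\delta .$$
The Cauchy–Schwarz inequality for the forms $\mathrm P'$ and $\mathrm I-\mathrm P'$ gives
$$\langle Y,A\otimes B\rangle=\langle Y,\mathrm P'(A\otimes B)\rangle+\langle Y,(\mathrm I-\mathrm P')(A\otimes B)\rangle\le\sqrt\delta+(2\sqrt\delta)^{1/2}.$$
Therefore
$$\|Y^{(j)}\|_2\le3\delta^{1/4}\|Y\|\qquad\text{for all }Y\in V_k,\ 0<j<k.\tag{4}$$

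We claim that, for small $\delta$, every view of every such instance meets the moment condition in item 1. Otherwise, take a sequence of violating views with $\delta\to0$. Their components are $F_a=\sum_kh_k(Y_{a,k})$ with $\|Y_{a,k}\|\le1$. Since $Q\ge Kq$, their moments of order at most $q$ may be computed at $\mathbf g$. Pass to a subsequence on which the covariances of the $h_k(Y_{a,k})$ converge. By (4) and Lemma 7, these variables converge jointly, with all moments, to a centered Gaussian. Hence the moments of $F$ converge to those of $\mathcal N(0,\mathrm I_r)$, a contradiction.

Finally, $\log S=\tilde O(\sqrt m)$, so time $2^{(\log S)^{2-c}}$ would decide 3SAT in time $2^{o(m)}$. ∎

Let $\mathsf{OPT}$ be the largest index of an $r$-view, and let $\sup\mathcal J$ be taken over all centered laws with identity covariance. Choosing $\mathcal D$ with $\mathcal J(\mathcal D)>a$ and taking $\epsilon$ small in Theorem 8 gives the following.

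**Corollary 9 (Every continuous index).** *Let $\mathcal J$ be continuous in $W_2$, and let $\mathcal J(\mathcal N(0,\mathrm I_r))<b<a<\sup\mathcal J$. Under ETH, no polynomial algorithm distinguishes $\mathsf{OPT}\ge a$ from $\mathsf{OPT}\le b$. In particular, if $\mathcal J\ge0$ vanishes at the Gaussian and is not identically zero, then $\mathsf{OPT}$ has no constant-factor approximation.*

This covers the Wasserstein index of [21], the Kolmogorov–Smirnov distance to the Gaussian, and the log-cosh contrast of [18].

When a random projection attains the Gaussian value, Theorem 8 gives an exact threshold. An example is nonnegative PCA [25, 2], which, like sparse PCA, seeks interpretable factors. Given $\mathrm S\succeq0$, it maximizes $\sum_{j=1}^rx_j^{\mathsf T}\mathrm Sx_j$ over pairwise orthogonal nonnegative vectors of norm at most 1. For $r=1$, the protocol of [5] implies hardness for some constant factor, and [3] gives average-case evidence of hardness. With $\mathbf g\sim\mathcal N(0,\mathrm I_r)$, define
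$$\rho_r=\frac1r\max_{\|w_1\|=\dots=\|w_r\|=1}\mathbb E\max_j\langle\mathbf g,w_j\rangle_+^2 .$$
Then $\rho_1=\rho_2=\frac12$, and standard bounds on Gaussian maxima give $\rho_r=(2+o(1))\ln r/r$.

**Corollary 10 (The threshold for nonnegative PCA).** *For every fixed $r$ and $\epsilon>0$, nonnegative PCA with $r$ components has a polynomial $(\rho_r-\epsilon)$-approximation algorithm. Under ETH it has no polynomial $(\rho_r+\epsilon)$-approximation algorithm.*

*Proof.* Write $\mathrm S=\mathrm{BB}^{\mathsf T}$, where $\mathrm B$ has rows $b_i$ and at least $r$ columns. Then $x^{\mathsf T}\mathrm Sx=\max_{\|w\|=1}\langle x,\mathrm Bw\rangle_+^2$. Orthogonal nonnegative vectors have disjoint supports. For fixed $w$, the best $x$ supported in a set $I$ gives $\sum_{i\in I}\langle b_i,w\rangle_+^2$. So the optimum equals
$$\max_{\|w_1\|=\dots=\|w_r\|=1}\ \sum_i\max_j\langle b_i,w_j\rangle_+^2,\tag{5}$$
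and any choice of the $w_j$ yields a solution of at least the corresponding value.

For the algorithm, place the configuration defining $\rho_r$ in the span of the top $r$ right singular vectors of $\mathrm B$, and apply a uniformly random orthogonal map of that span. The sum in (5) then has mean $\rho_r(\lambda_1+\dots+\lambda_r)$, where the $\lambda_j$ are the top eigenvalues of $\mathrm S$. By Ky Fan's inequality, this is at least $\rho_r$ times the optimum. Searching a constant-size net of orthogonal maps loses at most $\epsilon$ in the ratio.

For hardness, apply Theorem 8 with $\mathcal D$ the law of $r$ independent copies of $\xi$. Let $\mathrm S$ be the orthogonal projector onto the column space of $\mathrm X$, which is rational. Then (5) is the maximum of $\|\max_j(F_j)_+\|^2$ over unit-variance $F_1,\dots,F_r$ in that space. Any such tuple has the form $F_j=\langle F,w_j\rangle$ for an $r$-view $F$ and unit $w_j\in\mathbb R^r$. The map $z\mapsto\max_j\langle z,w_j\rangle_+$ is 1-Lipschitz.

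In the NO case, the optimum is therefore at most $(\sqrt{r\rho_r}+\epsilon')^2$, where $\epsilon'$ is the accuracy in Theorem 8. In the YES case it is at least $(\|\max_j(\xi_j)_+\|-\epsilon')^2$. Since
$$\mathbb E\max_j(\xi_j)_+^2=\ell^2\Big(1-\big(1-\tfrac1{\ell^2+1}\big)^r\Big)\to r\qquad(\ell\to\infty),$$
the ratio of the two values is below $\rho_r+\epsilon$ for large $\ell$ and small $\epsilon'$. ∎
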